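# The Minimax Problem for Information Games with Many Grades

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kai's information game each player has a secret grade, and the payoff is the information gained minus the information given away. We study it with adaptive strategies, finite action sets common to all grades, and states with independent normal noise. The minimax equality for the ultimate payoff can fail: with $m$ grades the gap can be of order $\log m$. It is recovered asymptotically when the grades are uniform on a grid of mesh $1/m$ and the means are fixed analytic functions of the grades, rounded to the same mesh. The lower and upper values are then both $\kappa\log m+O(\log\log m)$, and the order of the remainder is sharp. For linear means with integer coefficients, strategies which look only at past actions are optimal within $O(\log\log\log m)$, and this order is also sharp. These asymptotic results extend to discount rates that are negative powers of $m$, and for one-dimensional grades we find $\kappa$ explicitly. The main tool is a limit theorem for repeated games whose payoff is a Lipschitz function of the logarithms of the numbers of plays.

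## 1. Introduction.

Two players who meet repeatedly without knowing each other's strength must watch both what they learn and what they disclose. Kai [7] made this balance the payoff of a game. Each player has a secret grade, and each pair of actions produces a public random state whose law depends on the grades. Let $I^{(t)}$ be the information obtained by the first player up to time $t$, less that obtained by the second. Optimal strategies are defined in [7] through the equality

$$\sup_\delta\inf_\sigma I^{(\infty)}(\delta,\sigma)=\inf_\sigma\sup_\delta I^{(\infty)}(\delta,\sigma).\tag{1}$$

Following Rényi [13], Kai gave conditions for a grade to be learned completely. He verified (1) in one normal model, for strategies fixed in advance and common to all grades. He left two problems: to let the players use what they observe, and to take account of how soon the information arrives. We treat both for normal states.

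The difficulty is that a few observations already carry much information. Suppose a risky action is the only way to learn against one reply, but betrays the player against another. It may then be best to use that action with a frequency tending to zero. Ordinary frequencies do not describe such play, and we have to follow the logarithms of the numbers of plays.

We first show that (1) is false in general, by a fixed fraction of the whole entropy (Theorem 1). We then take grades uniform on a grid of mesh $1/m$, with analytic means rounded to that mesh. Here both sides of (1) equal

$$\kappa\log m+O(\log\log m),$$

where $\kappa$ depends only on the ranks of finitely many Jacobian matrices (Theorem 3). For linear means with integer coefficients the two sides differ by $O(\log\log\log m)$, and a player loses at most this order by ignoring his own grade and all the states (Theorem 4). A loss of this order really occurs, since a player who knows his grade can stop at a moment when the record is misleading (Theorem 5).

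For independent samples from a regular model, the growth of information was found by Clarke and Barron [4]. Haussler and Opper [6] gave general bounds, whose method we adapt. Paninski [12] and Kujala [9] treated adaptive experiments chosen by one person who does not know the parameter. In our game two opponents choose the experiment, and each knows a part of the parameter. Splitting games, in which each player controls only his own disclosures, have a value [11]. Here one player can force a disclosure by the other.

The closest predecessor of our limit theorem (Theorem 2) is Vieille's theorem on weak approachability [16]. It concerns frequencies, and so does not distinguish $t^{1/3}$ plays from $t^{2/3}$ plays out of $t$. The effect of optional stopping on estimation risk, through the law of the iterated logarithm, was determined by Kirichenko and Grünwald [8]. Theorem 5 uses the same fluctuations.

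In 2.1 we define the game and give the counterexample. In 2.2 we prove the limit theorem, and in 2.3 and 2.4 we apply it to analytic and linear means. In 2.5 we compute $\kappa$ for one-dimensional grades, together with the time scale on which the advantage is won. Section 3 concerns cooperation.

## 2. 2-person information games.

### 2.1. Definitions, and a game in which the minimax equality fails.

The players P-1 and P-2 have independent grades $\theta_1,\theta_2$, uniform on finite sets $G_1,G_2$. Put $\theta=(\theta_1,\theta_2)$. Their action sets $A,B$ are finite, and the elements of $\mathcal C=A\times B$ are called *cells*. At time $t=1,2,\dots$ the players act simultaneously, which determines a cell $c_t$. Both then observe $c_t$ and the state

$$s_t=\mu_{c_t}(\theta)+Z_t\in\mathbb R^q ,$$

where the noises $Z_t$ are independent standard normal vectors. We may suppose that each cell takes its successive noises from its own independent sequence.

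Let $\xi_t=(c_1,s_1,\dots,c_t,s_t)$. A strategy, $\delta$ for P-1 or $\sigma$ for P-2, chooses a mixed action as a measurable function of the player's own grade and of $\xi_{t-1}$. It is *blind* if it depends only on the past cells. With natural logarithms, define the mutual informations

$$I_1^{(t)}=I(\theta_2;\xi_t\mid\theta_1),\qquad I_2^{(t)}=I(\theta_1;\xi_t\mid\theta_2),\qquad I^{(t)}=I_1^{(t)}-I_2^{(t)} .$$

These count whatever the choice of actions reveals. For action sequences common to all grades they are the quantities of [7]. Each $I_i^{(t)}$ increases to a finite limit $I_i^{(\infty)}$.

To reward early information we introduce a rate $\rho\ge0$ and the payoff

$$J_\rho=\sum_{t\ge1}(1+\rho)^{-t}\,\bigl(I^{(t)}-I^{(t-1)}\bigr).$$

For $\rho>0$ this is the mean of $I^{(T)}$, where $T$ is an independent time with $\Pr(T=t)=\rho(1+\rho)^{-t-1}$, $t\ge0$. For $\rho=0$ we put $T=\infty$. The lower and upper values are

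$$\underline V=\sup_\delta\inf_\sigma J_\rho,\qquad \overline V=\inf_\sigma\sup_\delta J_\rho .$$

Thus (1) says that $\underline V=\overline V$ for $\rho=0$.

**Theorem 1.** *For every multiple $m$ of 3 there is a game with $m$ grades and two actions for each player, and with states in $\mathbb R^2$, such that for $\rho=0$*

$$\underline V\le-\tfrac19\log m+3,\qquad \overline V\ge\tfrac19\log m-3 .$$

As in other games without a value [2], [15], a player who knows the opponent's strategy can outwait him.

*Proof.* Let $m=3M$ and $\theta_i=(k_i,w_i)\in\{1,2,3\}\times\{1,\dots,M\}$. A player is *strong* if $k_i=1$, and otherwise *weak*. He may wait or probe. A probe by a strong player against a weak one exposes the opponent's $w$. Any other probe exposes the prober's own $w$. The mean of the state is $R(e_1w_1,e_2w_2)$, where $e_i=1$ if $w_i$ is exposed at that time and $e_i=0$ otherwise. We take $R$ so large that rounding $s_t/R$ fails to recover $(e_1w_1,e_2w_2)$ with probability at most $1/m$.

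Fix $\delta$. Let $x$ be the probability that a strong P-1 ever probes when P-2 always waits. It does not depend on $\theta_2$, since the states are pure noise until the first probe. Choose $t_0$ so that a strong P-1 probes before $t_0$ with probability at least $x-1/m$. Let P-2 always wait, except that he probes at $t_0$ if he is strong and P-1 has not probed before.

Let $E_i$ be the event that $w_i$ is ever exposed. Conditionally on the strengths we have the following bounds.

| P-1, P-2 | probability | upper bound on $\Pr(E_2)-\Pr(E_1)$ |
|---|---|---|
| weak, weak | $4/9$ | $0$ |
| strong, weak | $2/9$ | $x$ |
| weak, strong | $2/9$ | $-1$ |
| strong, strong | $1/9$ | $1-2x+2/m$ |

Hence $\Pr(E_2)-\Pr(E_1)\le-1/9+1/m$.

The event $E_2$ is determined by $(\theta_1,k_2,\xi_\infty)$. Outside it, $w_2$ is uniform given these data, because P-2 does not use $w_2$. Therefore

$$I_1^{(\infty)}\le\log3+\Pr(E_2)\log M.$$

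Rounding the state at the first use of each of the three cells containing a probe gives a guess of $w_1$ which is right with probability at least $\Pr(E_1)-3/m$. By Fano's inequality,

$$I_2^{(\infty)}\ge(\Pr(E_1)-3/m)\log M-\log2.$$

Subtraction gives the bound on $\underline V$. The bound on $\overline V$ follows by symmetry. ∎

### 2.2. Counting games and their limit value.

Let $N_c(t)$ be the number of uses of the cell $c$ up to time $t$. For an integer $\nu\ge16$ put

$$L=\log\nu,\qquad n_c(t)=\min\{1+N_c(t),\nu\}.$$

Logarithms of vectors are taken coordinatewise. Given $f:[0,1]^{\mathcal C}\to\mathbb R$, the *counting game* has no grades and no states. The actions are observed, and P-1 receives $E f(L^{-1}\log n(T))$.

This is a finite stochastic game with positions $n$. For $\rho>0$ it is a discounted game, which has a value satisfying Shapley's equation [14]. For $\rho=0$ it is a limiting average game, because $n(t)$ is eventually constant. By Mertens and Neyman [10], such a game has a value, equal to the limit of the discounted values. We denote the value by $w_\nu(f,\rho)$, and put $\nu^{-\infty}=0$.

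**Theorem 2.** *Let $f$ be Lipschitz for the maximum norm, and let $0\le\beta\le\infty$. Then $w(f,\beta)=\lim_{\nu\to\infty}w_\nu(f,\nu^{-\beta})$ exists, and*

$$|w_\nu(f,\nu^{-\beta})-w(f,\beta)|\le C\,\mathrm{Lip}(f)\,\frac{\log\log\nu}{\log\nu},$$

*where $C$ depends only on $|A|$ and $|B|$.*

We compare two games by doubling the variables, as for viscosity solutions [5]. A mixed action is carried from one game to the other by raising its probabilities to a power.

*Proof.* We may suppose $\mathrm{Lip}(f)\le1$. Let $\nu'=\nu^p$ be an integer, with $p\ge1$ real, and put $K=2|A|L$. We shall prove that for $\rho>0$

$$L\,\{w_\nu(f,\rho)-w_{\nu'}(f,\rho^p)\}\le4\log K+4|\mathcal C|+3.\tag{2}$$

Letting $\rho\to0$ extends (2) to $\rho=0$. Exchanging the players gives the opposite bound, with $|B|$ in place of $|A|$. The theorem then follows from Cauchy's criterion.

For positions $n,n'$ of the two games put $z=\log n$ and $z'=p^{-1}\log n'$. Both lie in $[0,L]^{\mathcal C}$. Let $W,W'$ be the two value functions multiplied by $L$, and put

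$$D=W(n)-Lf(z/L),\qquad D'=W'(n')-Lf(z'/L).$$

Then $|D|,|D'|\le L$. If $n^c$ is the position after the cell $c$ is played, Shapley's equations are

$$\operatorname{val}\,[W(n^c)-W(n)]=\rho D,\qquad \operatorname{val}\,[W'(n'^c)-W'(n')]=\rho^pD'.\tag{3}$$

Put $h=4\log K$. Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(u)=\min\{1,(u-h)^+\}$ for $u\ge0$. Its derivative is 1-Lipschitz, and $\phi(u)\ge|u|-h-\frac12$. Define

$$\Psi(n,n')=\sum_c\Bigl\{\phi(z_c-z'_c)-\frac{z_c+z'_c}{L}+\frac1{n_c}+\frac1{n'_c}\Bigr\},$$

and fix a pair $(n,n')$ which maximizes $W(n)-W'(n')-\Psi(n,n')$.

Put $g_c=\phi'(z_c-z'_c)$. Let $e_c$ be the increase of $\log n_c$ when $c$ is played. It lies in $[1/(2n_c),1/n_c]$ unless $n_c=\nu$, when it is zero. Define $e'_c$ likewise for $\log n'_c$. In Taylor's formula for $\phi$ the remainder is at most $1/(2n_c^2)$, and this is cancelled by the decrease of $1/n_c$. The same holds in the second game. Maximality therefore gives

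$$W(n^c)-W(n)\le\Bigl(g_c-\frac1L\Bigr)e_c,\qquad W'(n'^c)-W'(n')\ge\Bigl(g_c+\frac1L\Bigr)\frac{e'_c}{p}.\tag{4}$$

Let $x$ be an optimal mixed row in the first matrix game of (3). Put $X=\sum_ax_a^p$, so that $|A|^{-p}\le X\le1$. Let $b$ be a best reply to $(x_a^p/X)_a$ in the second matrix game. With $\max\emptyset=0$, put

$$P=\max\{x_a/n_{ab}:g_{ab}>1/L\},\qquad Q=\max\{x_a/n_{ab}:g_{ab}<-1/L\}.$$

If $g_c>1/L$, then $z_c-z'_c>h$, and so $n'_c<\nu'$. If $g_c<-1/L$, then $z_c-z'_c<-h$, and so $n_c<\nu$. Moreover

$$x_a^p/n'_{ab}=\bigl(e^{z_{ab}-z'_{ab}}\,x_a/n_{ab}\bigr)^p.$$

Hence (3) and (4) give

$$|A|P-Q/L\ge\rho D,\tag{5}$$

$$L^{-1}(K^4P)^p-|A|(K^{-4}Q)^p\le Xp\rho^pD'.\tag{6}$$

Let $R=\max(P,\rho)$. By (5), $Q\le L(|A|P+\rho L)\le K^2R$.

Suppose that $P\ge\rho/|A|$. Then $P\ge R/|A|$, and division of (6) by $R^p$ gives

$$(2K^3)^p-1\le pL\le K^p,$$

which is impossible. So $P<\rho/|A|$ and $R=\rho$. Now (5) gives $D<1$, and (6) gives $D'\ge-|A|^{p+1}K^{-2p}\ge-1$.

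At the maximizing pair we thus have

$$W(n)-W'(n')\le\max_c|z_c-z'_c|+2\le\sum_c\phi(z_c-z'_c)+h+\tfrac52 .$$

The maximum of $W-W'-\Psi$ is therefore at most $h+\frac52+2|\mathcal C|$. At the initial pair of positions $\Psi=2|\mathcal C|$, and (2) follows. ∎

### 2.3. The asymptotic value when the means are analytic.

From now on $m\ge16$ and $\nu=m^2$, and we assume:

**A1.** $G_i=\{0,1/m,\dots,(m-1)/m\}^{d_i}$, with $d_1,d_2\ge1$ fixed.

**A2.** $\mu_c(\theta)=\lfloor mF_c(\theta)\rfloor/m$ coordinatewise, where each $F_c$ is a fixed real-analytic map from a neighbourhood of $[0,1]^{d_1+d_2}$ to $\mathbb R^q$.

The constants $C$, and those in $O(\cdot)$, depend only on $A$, $B$, the dimensions and the maps $F_c$.

For $S\subset\mathcal C$ let $r_i(S)$ be the largest rank, on the unit cube, of the Jacobian matrix of $(F_c)_{c\in S}$ with respect to $\theta_i$. For $z\ge0$ put

$$\hat r_i(z)=\int_0^\infty r_i(\{c:z_c>y\})\,dy .$$

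This function is increasing and positively homogeneous. Adding $\varepsilon$ to all coordinates increases it by $\varepsilon r_i(\mathcal C)$, so it is $d_i$-Lipschitz. We define

$$\kappa(\beta)=w(\hat r_2-\hat r_1,\beta).$$

We estimate the information from the side of P-1. The estimates for P-2 are symmetric. It suffices to treat finite $t$, since the bounds are uniform in $t$. We write $n$ for $n(t)$.

Call the first $\nu-1$ states observed in a cell *early*. By time $t$ the cell $c$ has produced $n_c-1$ early states. Let $R(\eta)$ be the product, over these states, of their normal densities under $(\theta_1,\eta)$ divided by their normal densities under $\theta$.

**Lemma 1.** *Let $\sigma$ be blind. For every $\delta$ and every probability $\pi$ on $G_2$,*

$$I_1^{(t)}\le-E\log\int R\,d\pi+C.$$

*The same holds for $\pi$ on $\mathbb R^{d_2}$, with any measurable extension of the means to $\eta\in\mathbb R^{d_2}$.*

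*Proof.* Enlarge the history by recording $\mu_c(\theta)$ as soon as $c$ has been used $\nu-1$ times. The strategies do not use this record. The information is at most the expected logarithm of the ratio of the true law of the enlarged history to any reference law which depends on $\theta_1$ only.

Construct the reference law step by step. Keep the probabilities of the actions, which do not involve $\theta_2$. Draw each state which is not early from the normal law centred at the recorded mean. These factors cancel in the ratio.

Draw each early state from the predictive density of the $\pi$-mixture, given the previous early states. These factors telescope and contribute $-\log\int R\,d\pi$.

Finally, draw the recorded mean $y\in m^{-1}\mathbb Z^q$ with probability proportional to $e^{-m|y-\bar s_c|}$, where $\bar s_c$ is the average of the early states of $c$. The normalizing sum is at most $C$. These factors contribute at most $C+m|\mu_c(\theta)-\bar s_c|$ for each recorded cell. This has bounded expectation, since $\bar s_c-\mu_c(\theta)$ is the average of the first $m^2-1$ noises of $c$. ∎

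We use two known facts about maps analytic near a compact cube; see [3]. First, if $D\not\equiv0$ is such a function, then $|D|^{-\varepsilon}$ is integrable on the cube for some $\varepsilon>0$. Second, the fibres in the cube of such a map have a bounded number of connected components.

For $x=(x_1,x_2)$ in the unit cube and $v\in[0,\infty)^{\mathcal C}$ put

$$\Phi(v,x)=-\log\int_{[0,1]^{d_2}}\exp\Bigl\{-\sum_cv_c|F_c(x_1,y)-F_c(x)|^2\Bigr\}dy .$$

**Lemma 2.** *For every finite nonempty set $\mathcal N$ of vectors $v$,*

$$\int\max_{v\in\mathcal N}\bigl|\Phi(v,x)-\tfrac12\hat r_2(\log(1+v))\bigr|\,dx\le C(1+\log|\mathcal N|).$$

*Proof.* Replacing $v$ by $1+v$ changes $\Phi$ by $O(1)$. So we suppose $v\ge1$ and compare $\Phi$ with $\frac12\hat r_2(\log v)$.

List the scalar components $f_1,f_2,\dots$ of all the $F_c$ in decreasing order of their weights $v_1\ge v_2\ge\cdots$. Gradients are taken in $x_2$. Let $\mathcal J$ be the set of $j$ at which the largest rank of $\nabla f_1,\dots,\nabla f_j$ increases. Then

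$$\hat r_2(\log v)=\sum_{j\in\mathcal J}\log v_j.$$

All these largest ranks are attained almost everywhere, so the $\nabla f_j$, $j\in\mathcal J$, are independent almost everywhere. Complete $(f_j)_{j\in\mathcal J}$ by coordinates of $x_2$ to a map $H$ into $\mathbb R^{d_2}$ whose Jacobian determinant $D$ in $x_2$ is not identically zero. Only finitely many maps $H$ occur as $v$ varies.

*Upper bound.* Let $\gamma(x)$ be the least of $1$, the numbers $|D(x)|$ for all these maps, and the distance from $x_2$ to the boundary of its cube. Then $\log(1/\gamma)$ is integrable.

The derivative of $H(x_1,\cdot)$ at $x_2$ has an inverse of norm at most $C/\gamma$, and the second derivatives of $H$ are bounded. By the inverse function theorem, $H(x_1,\cdot)$ has an inverse on a cube of side $\gamma^2/C$ centred at $H(x)$. This inverse takes values in $[0,1]^{d_2}$ and has derivative of norm at most $C/\gamma$.

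On the image of the inverse, the $\nabla f_i$ with $i\in\mathcal J$, $i\le j$, are independent, and their number is the largest rank of $\nabla f_1,\dots,\nabla f_j$. They therefore span $\nabla f_j$. So, in the new coordinates, $f_j$ depends only on these $f_i$.

For each $i\in\mathcal J$ shrink the corresponding side of the cube by the factor $v_i^{-1/2}$. On the resulting box every $f_j$ varies by at most $Cv_j^{-1/2}$. Since $D$ is bounded, the preimage of the box has volume at least $C^{-1}\gamma^{2d_2}\prod_{\mathcal J}v_i^{-1/2}$. Hence, for all $v$ at once,

$$\Phi(v,x)\le\tfrac12\hat r_2(\log v)+2d_2\log(1/\gamma(x))+C.$$

*Lower bound.* We may suppose $\mathcal J\ne\emptyset$. Under $x\mapsto(x_1,H(x))$ the image of Lebesgue measure has density $\sum1/|D|$, the sum being over the preimages with $D\ne0$. These are isolated, so their number is bounded. By the area formula, the $(1+\varepsilon)$-th power of this density has integral at most $C\int|D|^{-\varepsilon}<\infty$.

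Let $g_{x_1}$ be the density of $(f_j)_{j\in\mathcal J}$ given $x_1$. Integrating out the added coordinates, which lie in $[0,1]$, we obtain $\iint g_{x_1}^{1+\varepsilon}<\infty$ by Jensen's inequality.

Drop from $\Phi$ the terms with $j\notin\mathcal J$. This gives

$$\exp\{\tfrac12\hat r_2(\log v)-\Phi(v,x)\}\le C\,(g_{x_1}*\psi_v)\bigl((f_j(x))_{j\in\mathcal J}\bigr),$$

where $\psi_v$ is a normal density. The inequalities of Hölder and Young give $\int g\,(g*\psi_v)^\varepsilon\le\int g^{1+\varepsilon}$. So the $\varepsilon$-th power of the left side has integral at most $C$, uniformly in $v$. Summing over $\mathcal N$ and applying Jensen's inequality completes the proof. ∎

**Lemma 3.** *For all $\delta$, $\sigma$ and $t\le\infty$,*

$$I_1^{(t)}\ge\tfrac12E\,\hat r_2(\log n)-C\log\log m .$$

*If $\sigma$ is blind, then also $I_1^{(t)}\le\frac12E\,\hat r_2(\log n)+C\log\log m$.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over $\eta\in G_2$. Put

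$$\Delta_c(\eta)=|\mu_c(\theta_1,\eta)-\mu_c(\theta)|^2,\qquad \Phi_m(v)=-\log\langle e^{-\sum v_c\Delta_c}\rangle .$$

Let $\langle\cdot\rangle_v$ be the average with weights proportional to $e^{-\sum v_c\Delta_c}$. Given $\theta$ and $\eta$, and whatever the strategies, the processes

$$Y=R^{1/2}e^{\frac18\sum(n_c-1)\Delta_c},\qquad Y'=R^{-1}e^{-\sum(n_c-1)\Delta_c}$$

are martingales of mean one. Let $\hat n$ be $n$ with each coordinate rounded down to a power of 2. It ranges over a set $\mathcal N$ with $\log|\mathcal N|\le C\log\log m$.

As in [6], consider the probability on $G_2$ proportional to $R^{1/2}$. It is a function of $(\theta_1,\xi_t)$, and $R(\theta_2)=1$. Gibbs' inequality and the boundedness of $\Delta_c$ give

$$I_1^{(t)}\ge-E\log\langle R^{1/2}\rangle\ge E\Phi_m(\hat n/8)-E\log\langle Y\rangle_{\hat n/8}-C .$$

If $\sigma$ is blind, Lemma 1 and the inequality $\langle1/Y'\rangle_v\ge1/\langle Y'\rangle_v$ give

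$$I_1^{(t)}\le-E\log\langle R\rangle+C\le E\Phi_m(2\hat n)+E\log\langle Y'\rangle_{2\hat n}+C .$$

For fixed $v$ we have $E\langle Y\rangle_v=E\langle Y'\rangle_v=1$. Summing over the possible values of $\hat n$ shows that both expected logarithms are at most $\log|\mathcal N|$.

Now add to $\theta$ an independent vector uniform on $[0,1/m)^{d_1+d_2}$. The sum $x$ is uniform on the unit cube. Rounding the arguments and the values changes each $|F_c(x_1,y)-F_c(x)|$ by at most $C/m$. Hence, when all $v_c\le2m^2$,

$$\Phi(v/2,x)-C\le\Phi_m(v)\le\Phi(2v,x)+C .$$

Apply Lemma 2 to the sets $\mathcal N/16$ and $4\mathcal N$, and use the Lipschitz property of $\hat r_2$. ∎

**Theorem 3.** *Assume A1 and A2, and let $\rho=m^{-2\beta}$ with $0\le\beta\le\infty$. Then, uniformly in $\beta$,*

$$\underline V=\kappa(\beta)\log m+O(\log\log m),\qquad\overline V=\kappa(\beta)\log m+O(\log\log m).$$

*Each player can guarantee this amount by a blind strategy. The case $\beta=\infty$ gives the two sides of (1).*

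*Proof.* Put $f=\hat r_2-\hat r_1$. Let P-1 use a $(1/L)$-optimal strategy of the counting game. This is a blind strategy. When $\theta$ and all the noise sequences are fixed, any $\sigma$ becomes a strategy of the counting game. By homogeneity,

$$Ef(\log n(T))\ge L\,w_\nu(f,\rho)-1.$$

Lemma 3 bounds $I_1^{(t)}$ from below and, with the players exchanged, bounds $I_2^{(t)}$ from above. Since $L=2\log m$, averaging over $T$ gives

$$J_\rho\ge w_\nu(f,\rho)\log m-C\log\log m$$

for every $\sigma$. The argument for P-2 is symmetric, and Theorem 2 completes the proof. ∎

Examples are obtained as follows. Assign a set $S$ of cells to each coordinate of each grade. Let the corresponding component of $F_c$ be that coordinate when $c\in S$, and zero otherwise. Then $\hat r_i(z)$ is the sum of $\max_{c\in S}z_c$ over the coordinates of $\theta_i$. If $N(S)=\sum_{c\in S}N_c(T)$, then

$$\max_{c\in S}\log n_c(T)=\ell(S)+O(1),\qquad\text{where }\ \ell(S)=\min\{L,\log(1+N(S))\}.$$

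**Example 1.** The ultimate coefficient need not be an integer. Let $A=B=\{0,1\}$ and $z_a=\max_bz_{ab}$. With $d_1=2$ and $d_2=3$ we can realize

$$f=z_0+2\max(z_1,z_{01})-z_1-z_{01}=z_0+|z_1-z_{01}|.$$

Write $z=L^{-1}\log n$. P-1 secures $3/2$ by playing row 0 until $z_0=1$, and then staying there if $z_{01}\ge1/2$ and moving to row 1 otherwise. P-2 concedes at most $3/2+o(1)$ by playing column 1 until $z_{01}\ge1/2$, and column 0 afterwards. So $\kappa(\infty)=3/2$.

### 2.4. Optimal strategies when the means are linear.

We call the game *linear* if A1 holds and $F_c(\theta)=X_c\theta_1+Y_c\theta_2$ with fixed integer matrices. The rounding in A2 then has no effect.

**Lemma 4.** *In a linear game, for all $\delta$, $\sigma$ and $t\le\infty$,*

$$I_1^{(t)}\ge\tfrac12E\,\hat r_2(\log n)-\tfrac{d_2}2\log\log\log m-C .$$

*If $\sigma$ is blind, then $I_1^{(t)}\le\frac12E\,\hat r_2(\log n)+C$.*

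*Proof.* Put $M=\mathrm{Id}+\sum_c(n_c-1)Y_c^\top Y_c$. By the Cauchy–Binet formula, $\det M$ is within constant factors of the largest product of the weights $n_c$ over an independent set of rows of the matrices $Y_c$. The greedy choice of rows attains this largest product. Hence

$$\log\det M=\hat r_2(\log n)+O(1).$$

Let $S_c$ be the sum of the noises in the early states of $c$. The vector

$$\hat\theta=\theta_2+M^{-1}\Bigl(\sum_cY_c^\top S_c-\theta_2\Bigr)$$

is the ridge estimator, a function of $(\theta_1,\xi_t)$. If $\pi$ is the standard normal law on $\mathbb R^{d_2}$, completing the square gives

$$-\log\int R\,d\pi=\tfrac12\log\det M+\tfrac12|\theta_2|^2-\tfrac12|M^{1/2}(\hat\theta-\theta_2)|^2.\tag{7}$$

With Lemma 1 this proves the upper bound.

For the lower bound, the Cauchy–Schwarz inequality gives

$$|M^{1/2}(\hat\theta-\theta_2)|^2\le|\theta_2|^2+\sum_{c:\,n_c>1}|S_c|^2/(n_c-1).$$

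The partial sums $S(j)$ of independent standard normal vectors satisfy

$$E\max_{j\le\nu}|S(j)|^2/j\le C\log\log\nu .\tag{8}$$

Indeed, by Lévy's inequality the maximum over each dyadic block has a uniform exponential tail, and there are $O(\log\nu)$ blocks.

Add to $\theta_2$ an independent vector uniform on $[0,1/m)^{d_2}$, and call the sum $\tilde\theta$. It is uniform on the unit cube, so $I_1^{(t)}$ is minus its conditional differential entropy given $(\theta_1,\xi_t)$. Put $Q=|M^{1/2}(\tilde\theta-\hat\theta)|^2$. Since $\|M\|\le Cm^2$, we have $EQ\le C\log\log m$. The normal law maximizes entropy for a given second moment, and therefore

$$I_1^{(t)}\ge\tfrac12E\log\det M-\tfrac{d_2}2\log\bigl(2\pi e\,EQ/d_2\bigr).\tag{9}$$

This is the lower bound. ∎

**Theorem 4.** *In a linear game put $W=w_\nu(\hat r_2-\hat r_1,\rho)\log m$. For all $\rho\ge0$,*

$$W-\tfrac{d_2}2\log\log\log m-C\le\underline V\le\overline V\le W+\tfrac{d_1}2\log\log\log m+C,$$

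*and the two outer bounds are guaranteed by blind strategies.*

*Proof.* Repeat the proof of Theorem 3 with Lemma 4 in place of Lemma 3. ∎

The triple logarithm is attained, with its coefficient, in a game which looks perfectly fair.

**Theorem 5.** *Assume A1 with $d_1=d_2=d$, and let $\rho=0$. Let P-2 have one action. Let P-1 choose between "play", with mean $(\theta_1,\theta_2)$, and "rest", with mean $0$. Every blind strategy yields $0$, but*

$$\underline V=\overline V=\tfrac d2\log\log\log m+O(1).$$

*Proof.* The first assertion follows from symmetry. The two values coincide because P-2 has no choice. Since $W=0$, Theorem 4 gives the upper bound.

For the lower bound let $m$ be large, and put $K=\lceil L\rceil$ and $h=(\log L)^{1/2}$. P-1 plays in blocks $j=1,\dots,\lceil L^{3/4}\rceil$ of lengths $K^j$. Their total length is less than $\nu$. Let $x_s$ be the first half of the state at time $s$, and put

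$$z_j(\eta)=K^{-j/2}\sum_{s\in\text{block }j}(x_s-\eta),\qquad\alpha(z)=e^{(|z|^2-h^2)/2}\,1_{\{|z|\le h\}} .$$

After block $j$ he *accepts* with probability $\alpha(z_j(\theta_1))$, and in that case rests forever. If no block is accepted, he *fails* and rests forever.

Each block is accepted, independently, with probability $p=c_dh^dL^{-1/2}$, where $c_d>0$ is a constant. For large $m$ we have $L^{-1/2}\le p\le1/2$. Failure has probability at most $e^{-L^{1/4}}$.

Let $\tau$ be the number of plays. It is independent of $\theta_2$ and of the noises in the second halves of the states. So $EQ\le C$ in (9), and

$$I_1^{(\infty)}\ge\tfrac d2E\log\tau-C.$$

Let $\omega$ consist of $x_1,\dots,x_\tau$ and the accepted index, or a mark of failure. Then $I_2^{(\infty)}\le I(\theta_1;\omega)$. Write $\varphi$ for the standard normal density. Given $\theta_1=\eta$, the density of $\omega$ on acceptance at $j$ is at most

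$$g_j(\eta)=\alpha(z_j(\eta))\prod_{s\le\tau}\varphi(x_s-\eta),$$

and this has integral $p$ in the $x_s$. On failure the density is at most $\prod_s\varphi(x_s-\eta)$.

We compare with the reference density equal to $\frac12(1-p)^{j-1}\int g_j\varphi\,d\eta$ on acceptance at $j$, and to $\frac12\int\prod_s\varphi(x_s-\eta)\,\varphi(\eta)\,d\eta$ on failure. Its mass is at most one, so $I(\theta_1;\omega)$ is at most the expected log-ratio. On failure the log-ratio is at most $\frac d2\log\tau+C$, by (7).

Suppose block $j$ is accepted. The set $\{\eta:|z_j(\eta)|\le h\}$ is a ball of radius $hK^{-j/2}\le1$ which contains $\theta_1$. On this ball the factor

$$\alpha(z_j(\eta))\prod_{s\in\text{block }j}\varphi(x_s-\eta)$$

does not depend on $\eta$, and $\varphi(\eta)\ge1/C$.

The earlier blocks contain at most $2K^{j-1}$ observations. Let $S^{*}$ be the square root of the maximum in (8), for the noises of the $x_s$. On the ball, the log-likelihood ratio of these observations, for $\eta$ against $\theta_1$, is at least $-4h^2/K-3hS^*/\sqrt K$.

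Integrating over the ball, we find that the log-ratio to the reference density is at most

$$\tfrac d2\log\tau-d\log h+2pj+3hS^*/\sqrt K+C .$$

The index $j$ is dominated by a geometric variable of mean $1/p$, and $hES^*/\sqrt K$ is bounded by (8). Hence

$$I_2^{(\infty)}\le\tfrac d2E\log\tau-d\log h+C.$$

Finally $d\log h=\frac d2\log\log\log m+O(1)$. ∎

Next we show that the remainders in Theorems 2 and 3 cannot be reduced in order. We need a standard martingale estimate.

**Lemma 5.** *For an adapted sequence of events, let $N_t$ be the number of the first $t$ which occur, and let $\Lambda_t$ be the sum of their conditional probabilities given the past. Then*

$$E\sup_t\Bigl|\log\frac{1+N_t}{1+\Lambda_t}\Bigr|\le C$$

*with an absolute constant.*

*Proof.* The processes $e^{N_t-2\Lambda_t}$ and $e^{\Lambda_t/2-N_t}$ are supermartingales. So, with probability at least $1-2e^{-y}$, we have $N_t\le2\Lambda_t+y$ and $\Lambda_t\le2N_t+2y$ for all $t$. On this event the supremum is at most $\log(2+2y)$. ∎

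**Theorem 6.** *There is a linear game in which, for $\rho=0$, both $\underline V$ and $\overline V$ equal $\frac12\log\log m+O(\log\log\log m)$.*

*Proof.* Let $A=\{0,1,\text{rest}\}$ and $B=\{0,1\}$. Put

$$S_1=\{(1,1)\},\qquad S_2=\{0,1\}\times B,\qquad S_3=S_2\setminus\{(0,0)\}.$$

With $d_1=2$ and $d_2=3$ we can make $L$ times the payoff of the counting game equal to

$$2\ell(S_1)+\ell(S_2)-2\ell(S_3)+O(1).\tag{10}$$

By Theorem 4 it suffices to show that (10) has value $\log L+O(1)$.

*Strategy of P-2.* Let $U$ be the current number of uses of $S_3$. While $U<\nu$ he plays 1 with probability $1/(L(1+U))$, and afterwards he plays 0. Every use of row 1 increases $U$, so

$$EN(S_1)\le L^{-1}\sum_{j\le\nu}1/j\le2.$$

If $U$ reaches $\nu$, then $\ell(S_2)-2\ell(S_3)\le0$. Otherwise let $\Lambda$ be the sum of the probabilities of $S_3$, given the past and the current row. Then

$$1+N(S_2)\le L(1+N(S_3))(1+\Lambda).$$

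By Lemma 5, (10) has mean at most $\log L+C$.

*Strategy of P-1.* Let $b_s$ be the column at time $s$. Starting from $u_0=\lambda_0=1$, put

$$x_s=\frac{u_{s-1}}{8s},\qquad u_s=u_{s-1}+x_s+b_s,\qquad\lambda_s=\lambda_{s-1}+x_sb_s,\qquad q_s=\frac{u_s^2}{s+1}.$$

By induction $1\le u_{s-1}\le2s$, so $x_s\le1/4$. At time $s$ he plays 1 with probability $x_s$, and 0 otherwise. He rests forever once $\lambda_s^2\ge Mq_s$, where $M=L/200$.

We claim that for large $\nu$ this happens at some $s<\nu$, whatever the columns. Expanding $u_s^2$ gives

$$q_s\le q_{s-1}-\frac{q_{s-1}}{2(s+1)}+32x_sb_s .$$

Hence $q_s+y_s\le32\lambda_s$, where

$$y_s=31+\sum_{j=1}^s\frac{q_{j-1}}{2(j+1)}.$$

Suppose that $q_s>\lambda_s^2/M$ for all $s<\nu$. Then $\lambda_s\le32M$ and $y_s\le1024M$. Moreover

$$y_s-y_{s-1}\ge\varepsilon_sy_{s-1}^2,\qquad\varepsilon_s=\frac1{2048M(s+1)} .$$

Since $\varepsilon_sy_{s-1}\le1$, it follows that $1/y_{s-1}-1/y_s\ge\varepsilon_s/2$. Summation gives $1/31\ge(L-1)/(4096M)$, which is false for large $L$. The claim is proved.

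At the time $s$ when he stops, $N(S_2)=s$. Given the past and the current column, the probabilities of $S_1$ sum to $\lambda_s-1$, and those of $S_3$ sum to at most $u_s-1$. By Lemma 5, (10) has mean at least

$$E\log(\lambda_s^2/q_s)-C\ge\log L-C'.\qquad∎$$

### 2.5. The time needed to get the information when the grades are one-dimensional.

Let $d_1=d_2=1$, and let $\mathcal C_i$ be the set of cells for which $F_c$ depends on $\theta_i$. Starting from $B_0=\emptyset$, define increasing sequences of sets by

$$A_j=\{a:\ (a,b)\in\mathcal C_1\text{ only if }b\in B_{j-1}\},$$

$$B_j=\{b:\ (a,b)\in\mathcal C_2\text{ for some }a\in A_j\}.$$

Let $k_1$ be the first $j$ with $B_j=B$, or $\infty$ if there is none. Define $k_2$ by exchanging the players. This construction, and the geometric probabilities used below, come from the theory of limit-sure reachability [1].

**Theorem 7.** *Assume A1 and A2 with $d_1=d_2=1$. At most one of $k_1,k_2$ is finite, and for $0\le\beta\le\infty$*

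$$\kappa(\beta)=\begin{cases}\ \ \min(1,\beta/k_1)&\text{if }k_1<\infty,\\-\min(1,\beta/k_2)&\text{if }k_2<\infty,\\ \ \ 0&\text{otherwise.}\end{cases}$$

Thus, when $k_1<\infty$, P-1 wins almost the whole entropy $\log m$. The least exponent of the mean duration $ET=m^{2\beta}$ which allows this is $2k_1$.

*Proof.* Here $L$ times the payoff of the counting game is $\ell(\mathcal C_2)-\ell(\mathcal C_1)+O(1)$. Let $p_i$ be the conditional probability that the next cell lies in $\mathcal C_i$, and let $\Lambda_i$ be its sum up to $T$. The *level* of a row or column is the first $j$ for which it belongs to $A_j$ or $B_j$.

(a) *Lower bound when $k=k_1<\infty$.* The set $A_1$ is nonempty, since otherwise all $B_j$ would be empty. Put $\varepsilon=\nu^{-\min(1,\beta/k)}$. P-1 plays each row of level $j\le k$ with probability proportional to $\varepsilon^{j-1}$, until $\mathcal C_2$ has been used at least $1/\varepsilon$ times. Then he switches to a row of $A_1$, which contains no cell of $\mathcal C_1$.

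A column of level $j$ meets $\mathcal C_2$ in a row of level at most $j$, and meets $\mathcal C_1$ only in rows of level greater than $j$. So before the switch

$$p_1\le|A|\varepsilon p_2,\qquad p_2\ge\varepsilon^{k-1}/|A| .$$

The first inequality gives $EN(\mathcal C_1)\le2|A|$. If there is no switch by time $T$, the second gives

$$1+\Lambda_2\ge(1+T)\varepsilon^{k-1}/|A|.$$

For $\rho=0$, Lemma 5 therefore shows that the switch occurs almost surely. For $\rho>0$ the last bound is at least $\rho(1+T)/(|A|\varepsilon)$, because $\varepsilon^k\ge\rho$. Also $\Pr(\rho(1+T)\le y)\le y$. In both cases Lemma 5 gives $E\ell(\mathcal C_2)\ge\log(1/\varepsilon)-C$. Hence $\kappa(\beta)\ge\min(1,\beta/k)$.

(b) *Upper bound when $k=k_1<\infty$.* Since $\kappa\le1$, we may suppose $\beta<k$, so that $\varepsilon^k=\rho$. P-2 always plays each column of level $j$ with probability proportional to $\varepsilon^{k-j}$. The normalizing sum is at least one.

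Against a row of level 1 we have $p_2\le|B|\varepsilon^{k-1}$. Every other row has a level $j$ with $2\le j\le k+1$. It meets $\mathcal C_1$ in a column of level at least $j-1$, and meets $\mathcal C_2$ only in columns of level at most $j$. In all cases $p_2\le|B|(p_1+\rho)/\varepsilon$, and so

$$1+\Lambda_2\le|B|\varepsilon^{-1}(1+\Lambda_1)(1+\rho T).$$

Truncation at $L$ does not increase the positive part of a difference. Since $E\rho T=1$, Lemma 5 gives $\kappa(\beta)\le\beta/k$.

(c) *Upper bound when $k_1=\infty$.* P-2 plays uniformly on the columns outside $\bigcup B_j$. A row in $\bigcup A_j$ gives $p_2=0$, and any other row gives $p_1\ge1/|B|$. Thus $\Lambda_2\le|B|\Lambda_1$, and Lemma 5 gives $\kappa(\beta)\le0$.

The same statements hold with the players exchanged. If $k_1$ and $k_2$ were both finite, $\kappa(\infty)$ would be both $1$ and $-1$. ∎

Every positive integer $k$ occurs as $k_1$. Take $A=B=\{1,\dots,k\}$, let $\mathcal C_2$ be the diagonal, and let $\mathcal C_1=\{(j+1,j):j<k\}$.

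## 3. n-person information games.

Let a finite set $\mathcal P$ of players have finite action sets and independent grades as in A1. Let the means depend on all the actions and grades as in A2. As in [7], the members of a cooperating group tell each other their grades. We also let them choose their actions jointly.

Suppose that a nonempty proper subset $K$ of $\mathcal P$ cooperates, and that its complement $K'$ does the same. The net information of $K$ is

$$I(\theta_{K'};\xi_t\mid\theta_K)-I(\theta_K;\xi_t\mid\theta_{K'}).$$

**Corollary.** *At the rate $\rho=m^{-2\beta}$, the lower and upper values for $K$ are both $\kappa_K(\beta)\log m+O(\log\log m)$, where $\kappa_{K'}=-\kappa_K$. The group can guarantee this by a joint strategy which depends only on the past actions. For linear means with integer coefficients, it has such a strategy which is optimal within $O(\log\log\log m)$.*

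*Proof.* Regard $K$ and $K'$ as two players with vector grades, and apply Theorems 3 and 4. Exchanging them changes the sign of the payoff. ∎

To this accuracy the members need each other's grades only to interpret the states. They can agree on their play before disclosing anything.

## 4. Notes and remarks.

(a) The rounding in A2 cannot simply be omitted when $\rho=0$. For a grade $\theta_2=(u,v)$, the unrounded mean $u+\sqrt2\,v$ has rank one. Yet it is injective on the grid, and ultimately reveals all $2\log m$ units of information.

(b) Theorems 3 and 4 bound the gap in (1), but we have not decided whether it can be nonzero under A1 and A2. The sharpness in Theorem 5 concerns the loss from blind play, and that in Theorem 6 concerns the distance from $\kappa\log m$.

(c) For grades of higher dimension we have no closed formula for $\kappa$. Inequality (2) approximates it by the value of a finite stochastic game, with an explicit error.

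(d) The model of [7] also allows action sets which depend on the grade, and Markovian states. Our positive results do not cover these cases.
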